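\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Lz}{\mathcal{L}_{0^+}}
\newcommand{\Hd}{\mathcal{H}^d}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\cone}{cone}
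\DeclareMathOperator{\vol}{vol}

\title{How Large Is a Poisson Non-negative Matrix Factorization Model with the Shifted Log Link?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poisson non-negative matrix factorization (NMF) with the shifted log link has a parameter $c$ that moves the model from additive toward multiplicative behavior. Weine, Carbonetto, Irizarry and Stephens identified the strictly positive rate directions that it can achieve as $c\to0^+$. For $K=2$ factors and $p\ge5$ features, they also showed that the achievable set can be longer than any achievable set of standard Poisson NMF. We describe the entire limit set for every factor matrix, and determine its largest possible volume exactly for all $p\ge K\ge2$. Relative to standard Poisson NMF, the maximum is one less than the number of facets of the cyclic $K$-polytope with $p$ vertices, so it has order $p^{\lfloor K/2\rfloor}$. For models with an intercept, the sharp order is $p^{(K-1)/2}$ when $K$ is odd and $p^{K/2-1}\log p$ when $K$ is even. For fixed $c$, the volume stays bounded as $p$ grows, and its supremum has order $\{(1+c)\log(1+1/c)\}^{(K-1)/2}$.
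\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) \citep{lee} describes each sample in a dataset through non-negative loadings on $K$ shared factors. For count data, the usual model takes the counts to be Poisson, with rates that are linear in the loadings. \citet{weine} proposed a broader family, log1p NMF, in which the rates $\blam\in\R^p_{\ge0}$ of a sample satisfy
\begin{equation}\label{eq:model}
\max(1,c)\,\log(1+\blam/c)=\F\bl .
\end{equation}
Here $\F\in\R_{\ge0}^{p\times K}$ holds the factors, $\bl\in\R^K_{\ge0}$ holds the loadings, $c>0$, and the logarithm acts entrywise. Letting $c\to\infty$ recovers standard Poisson NMF.

\citet{weine} found that small values of $c$ often gave the highest log-likelihood, even on data simulated with $c=\infty$. To explain this, they studied the set $\Lz(\F)$ of rate directions that can be achieved as $c\to0^+$. Their main result identifies the strictly positive part of this set, which is non-empty exactly when the constant vector lies in the cone of the factors. From it they deduced that, for $K=2$ and $p\ge5$, the set can be longer than any set achievable with $c=\infty$. These results leave open what the rest of $\Lz(\F)$ looks like, how large it can be, and how the comparison extends to larger $K$ or to a fixed $c$.

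This paper answers these questions in four steps. First, we describe all of $\Lz(\F)$, with no intercept condition (Theorem~\ref{thm:limit}). Second, in our main result, we find the exact maximum of its $(K-1)$-dimensional volume (Theorem~\ref{thm:max}). Third, we find the sharp order of the volume under the intercept condition, and show that the construction of Weine et al.\ is optimal among two-factor models with a constant factor (Theorem~\ref{thm:intercept}). Fourth, we determine up to constants how much volume is available at each fixed $c$ (Theorem~\ref{thm:finite}).

Our main tool compares the volume of an exponential family with the expected size of a random triangulation. It builds on the Gumbel representation of the softmax function \citep[e.g.,][]{yellott}, and it lets us apply the Upper Bound Theorem of \citet{mcmullen} and \citet{stanley}. We know of no earlier upper bounds on the volumes of log1p NMF models.

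\section{Achievable sets of log1p NMF, and connections to existing results}

Throughout, $p\ge K\ge2$ and $d=K-1$. The matrix $\F\in\R_{\ge0}^{p\times K}$ has no zero column, its rows are $\bff_1,\dots,\bff_p$, and $\cone(\F)=\{\F\bu:\bu\ge0\}$. Let $\Delta^{p-1}$ be the probability simplex, with vertices $\be_1,\dots,\be_p$. Following \citet{weine}, define
\[
\Lambda_c(\F)=\{\blam\in\Delta^{p-1}:\log(1+\blam/c)\in\cone(\F)\}.
\]
The constant $\max(1,c)$ in \eqref{eq:model} has no effect on this set. Let $\Lz(\F)$ consist of all limits of sequences $\blam_t\in\Lambda_{c_t}(\F)$ with $c_t\to0^+$.

We measure size by Euclidean $d$-dimensional Hausdorff measure $\Hd$, which is arclength when $K=2$. It is convenient to use a $d$-dimensional face of $\Delta^{p-1}$ as the unit:
\[
\vol(X)=\Hd(X)/v_K,\qquad v_K=\sqrt K/(K-1)!.
\]
The softmax function is denoted by $\sigma$. For a non-empty $S\subseteq[p]=\{1,\dots,p\}$, the vector $\sigma_S(\bx)$ has entries $e^{x_j}/\sum_{i\in S}e^{x_i}$ for $j\in S$, and $0$ elsewhere. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $K$.

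\subsection{Connections with existing models and results}

\subsubsection{Standard Poisson NMF}

For $c=\infty$, the achievable set $\mathcal L_\infty(\F)$ is the convex hull of the $K$ normalized columns of $\F$. The volume of a simplex is a convex function of each vertex, so it is maximized by placing all vertices among the $\be_j$. Therefore
\begin{equation}\label{eq:linear}
\max_{\F}\ \vol\big(\mathcal L_\infty(\F)\big)=1,
\end{equation}
and every value of $\vol$ below can be read as a ratio to the best standard model.

\subsubsection{Log1p NMF with an intercept}

We say that $\F$ \emph{has an intercept} if $\one\in\cone(\F)$. A constant column is a special case. The main geometric theorem of \citet{weine} says that the strictly positive part of $\Lz(\F)$ equals $\sigma(\cone(\F))$ if $\F$ has an intercept, and is empty otherwise. (They state this with centered factors, which have the same image under $\sigma$.) For $K=2$, their ``staircase'' construction uses a constant column to produce lengths approaching
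\[
\psi(p)=\sum_{k=1}^{p-1}\frac1{\sqrt{k(k+1)}}=\log p+O(1).
\]
This exceeds the linear maximum $\sqrt2$ once $p\ge5$. They also restrict the possible supports of limit points, and point to the upper right boundary of the convex hull of the rows as the relevant object when $K=2$.

\subsubsection{Exponential families and toric varieties}

A softmax image of a linear space is a discrete exponential family, or equivalently the positive part of a toric variety. Closures and degenerations of these sets are unions of pieces indexed by faces \citep{barndorff,csiszar,postinghel}; see \citet{klimova} for models with no intercept. Theorem~\ref{thm:limit} belongs to this tradition.

Volumes of toric varieties in the spherical metric arise when counting zeros of random sparse polynomials. There, \citet{burgisser} and \citet{ergur} expand a Jacobian by the Cauchy--Binet formula and bound the terms separately, in the latter case after splitting the domain along a fixed regular subdivision. We borrow this expansion. We then interpret its terms as probabilities for a single random triangulation, which allows us to bound their sum sharply.

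\section{Results}

\subsection{A simple example}

Let $K=2$ and $\bff_j=(\cos\omega_j,\sin\omega_j)$, where $0<\omega_1<\dots<\omega_p<\pi/2$. As $c\to0^+$ the loadings become large, and only the rows best aligned with $\bl$ keep any mass. As $\bl$ rotates, the mass passes from each feature to the next. The limit set is the polygonal path $\be_1,\be_2,\dots,\be_p$, of length $(p-1)\sqrt2$. For $p\ge3$ this path contains no strictly positive vector, yet it grows linearly in $p$, while the staircase grows only logarithmically.

\subsection{The limit set for arbitrary factors}

For $\bw\in\R^K$, let $S(\bw)$ be the set of indices $j$ that maximize $\bff_j\cdot\bw$, and put
\[
\mathcal S(\F)=\{S(\bw):\bw\ge0,\ \bw\ne0\}.
\]
This finite family lists the faces of the convex hull of the rows that are exposed by non-negative directions.

\begin{theorem}\label{thm:limit}
For every $\F$,
\begin{equation}\label{eq:limit}
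\Lz(\F)=\bigcup_{S\in\mathcal S(\F)}\sigma_S\big(\cone(\F)\big),
\end{equation}
and $\Lambda_c(\F)$ converges to this set in Hausdorff distance as $c\to0^+$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

The piece indexed by $S$ consists of the limit points with support exactly $S$. Since $[p]\in\mathcal S(\F)$ if and only if $\F$ has an intercept, the theorem of \citet{weine} is the case $S=[p]$.

\subsection{The largest possible volume}

Define
\[
\phi(n,m)=\binom{n-\lceil m/2\rceil}{\lfloor m/2\rfloor}+\binom{n-\lfloor m/2\rfloor-1}{\lceil m/2\rceil-1}.
\]
For $n>m$ this is the number of facets of the cyclic $m$-polytope with $n$ vertices, and $\phi(m,m)=2$. Our main theorem is the counterpart of \eqref{eq:linear} at the other end of the range of $c$.

\begin{theorem}\label{thm:max}
For all $p\ge K\ge2$,
\[
\max_{\F}\ \vol\big(\Lz(\F)\big)=\phi(p,K)-1 .
\]
\end{theorem}
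\begin{proof}See Appendix~\ref{app:max}.\end{proof}

For $K=2,3,4$ the maximum is $p-1$, $2p-5$ and $p(p-3)/2-1$, respectively. In particular, the example above is optimal. At every rank, the limiting log1p model can be strictly larger than all standard models exactly when $p>K$.

\subsection{Impact of an intercept on volume}

Let $V^+(p,K)$ be the supremum of $\vol(\Lz(\F))$ over all $\F$ that have an intercept.

\begin{theorem}\label{thm:intercept}
\textup{(a)} For all $p\ge K\ge 2$,
\[
V^+(p,K)\asymp
\begin{cases}
p^{(K-1)/2}&\text{if $K$ is odd},\\
p^{K/2-1}\log p&\text{if $K$ is even}.
\end{cases}
\]
The same orders hold if $\F$ is required to have a constant column.

\textup{(b)} Let $K=2$. Over all $\F$ with a constant column, the supremum of the arclength of $\Lz(\F)$ is exactly $\psi(p)$. Over all $\F$ with an intercept, it is at most $2\psi(p)$ and at least
\begin{equation}\label{eq:twosided}
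\max_{1\le n<p}\left\{\psi(n)+\psi(p-n)+\sqrt{\tfrac1n+\tfrac1{p-n}}\right\}.
\end{equation}
The latter supremum is therefore $2\log p+O(1)$, and it exceeds $\sqrt2$ if and only if $p\ge3$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:intercept}.\end{proof}

Thus an intercept costs at most a constant factor when $K$ is odd, but a factor of order $p/\log p$ when $K$ is even.

\subsection{Impact of $c$ on volume}

Finally, we turn to fixed $c$. Put
\[
V(p,K,c)=\sup_{\F}\ \vol\big(\Lambda_c(\F)\big),\qquad \tau(c)=(1+c)\log(1+1/c).
\]
The function $\tau$ tends to $1$ as $c\to\infty$ and is asymptotic to $\log(1/c)$ as $c\to0^+$.

\begin{theorem}\label{thm:finite}
For all $p\ge K\ge2$ and $c>0$,
\[
\min\big\{p,\ \tau(c)^{(K-1)/2}\big\}\ \lesssim\ V(p,K,c)\ \lesssim\ \min\big\{p^{\lfloor K/2\rfloor},\ \tau(c)^{(K-1)/2}\big\}.
\]
In particular, $\sup_pV(p,K,c)\asymp\tau(c)^{(K-1)/2}$. Moreover, $V(p,K,c)\asymp p^{\lfloor K/2\rfloor}$ for all $c$ below a positive threshold depending on $p$ and $K$.
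\end{theorem}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

For $K=2$ and $K=3$, the two bounds match for every $p$ and $c$. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\toprule
Model & Largest relative volume\\
\midrule
Standard Poisson NMF & $1$\\
Log1p, fixed $c$, unrestricted $p$ & $\asymp\tau(c)^{(K-1)/2}$\\
Log1p, $c\to0^+$, intercept, $K$ odd & $\asymp p^{(K-1)/2}$\\
Log1p, $c\to0^+$, intercept, $K$ even & $\asymp p^{K/2-1}\log p$\\
Log1p, $c\to0^+$, arbitrary factors & $\phi(p,K)-1$\\
\bottomrule
\end{tabular}
\caption{Sizes of achievable sets with $K$ factors and $p$ features.}
\label{tab:summary}
\end{table}

\section{Discussion}

We have determined the limiting geometry of log1p NMF and the exact factor by which its volume can exceed that of standard Poisson NMF. This gives quantitative support, at every rank, to the suggestion of \citet{weine} that a small $c$ makes the model more flexible. It also shows that factor matrices with no intercept matter, even though their limit sets lie on the boundary of the simplex. For even $K$ and large $p$, only such matrices come close to the maximum.

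The extra volume appears slowly as $c$ decreases. For instance, $\tau(1)\approx1.4$ and $\tau(10^{-3})\approx6.9$. For a sample whose rates sum to $s$, the relevant quantity is $\tau(c/s)$. At fixed rank, the gain is therefore at most polylogarithmic in the expected total count, however many features there are. These are statements about the best possible $\F$, and they do not by themselves bound differences in fitted log-likelihood.

Two quantitative questions remain open. For $K\ge4$, Theorem~\ref{thm:finite} is sharp when $p$ is large given $c$, and when $c$ is small given $p$, but it does not determine the order in between. For $K=2$, we have not identified the $O(1)$ term in Theorem~\ref{thm:intercept}(b).

\appendix

\section{Derivations and proofs}

\subsection{Proof of Theorem \ref{thm:limit}}\label{app:limit}

The points of $\Lambda_c(\F)$ are the vectors
\begin{equation}\label{eq:exact}
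c(e^{\F\bl}-\one)=(1+pc)\,\sigma(\F\bl)-c\one,
\qquad\text{where }\bl\ge0\text{ and }\sum_je^{\bff_j\cdot\bl}=p+1/c.
\end{equation}

Fix $\bu\ge0$ and a non-zero $\bw\ge0$. Since $\F\bw$ is non-negative and non-zero, for every small $c$ the constraint in \eqref{eq:exact} holds at some $\bl=\bu+t_c\bw$, and $t_c\to\infty$ as $c\to0^+$. The corresponding points of $\Lambda_c(\F)$ converge to $\sigma_{S(\bw)}(\F\bu)$. This proves the inclusion $\supseteq$ in \eqref{eq:limit}.

Conversely, let $\blam^*\in\Lz(\F)$ have support $S$, and fix $i\in S$. By \eqref{eq:exact}, there are $\bl_t\ge0$ with $\|\bl_t\|\to\infty$ and $\sigma(\F\bl_t)\to\blam^*$. Define the linear map $D\bl=((\bff_j-\bff_i)\cdot\bl)_{j\in S}$. Then
\[
D\bl_t\to\big(\log(\lambda_j^*/\lambda_i^*)\big)_{j\in S},
\qquad(\bff_i-\bff_j)\cdot\bl_t\to\infty\quad(j\notin S).
\]
Choose $\bu_t$ with the smallest coordinate sum in the compact set $\{\bu:0\le\bu\le\bl_t,\ D\bu=D\bl_t\}$.

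The sequence $\bu_t$ is bounded. Otherwise, along a subsequence, $\|\bu_t\|\to\infty$ and $\bu_t/\|\bu_t\|$ tends to a unit vector $\bv\ge0$ with $D\bv=0$. Every coordinate of $\bu_t$ on the support of $\bv$ then tends to infinity. Eventually $\bu_t-\bv\ge0$, which contradicts minimality.

We may thus assume that $\bu_t\to\bu\ge0$, and then $\blam^*=\sigma_S(\F\bu)$. For large $t$, the vector $\bw_t=\bl_t-\bu_t$ is non-negative and non-zero, satisfies $D\bw_t=0$, and has $(\bff_i-\bff_j)\cdot\bw_t>0$ for all $j\notin S$. Hence $S=S(\bw_t)\in\mathcal S(\F)$, proving \eqref{eq:limit}.

By compactness of the simplex, $\Lambda_c(\F)$ eventually lies in any given neighborhood of $\Lz(\F)$. The first part of the proof shows that $\operatorname{dist}(\blam,\Lambda_c(\F))\to0$ for each $\blam\in\Lz(\F)$. These distance functions are $1$-Lipschitz on a bounded set, so the convergence is uniform. This proves Hausdorff convergence. \qed

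\subsection{Volumes and random triangulations}

Let $\A\in\R^{n\times d}$ have rows $\ba_1,\dots,\ba_n$ that affinely span $\R^d$, with repetitions allowed. Put $\cE(\A)=\{\sigma(\A\bth):\bth\in\R^d\}$. The map $\blam(\bth)=\sigma(\A\bth)$ is injective, so the area formula gives
\begin{equation}\label{eq:area}
\Hd(\cE(\A))=\int_{\R^d}\|\partial_1\blam\wedge\dots\wedge\partial_d\blam\|\,d\bth .
\end{equation}

Given heights $h_1,\dots,h_n$, call a set $I$ of $d+1$ indices a \emph{cell} if the points $\ba_i$, $i\in I$, are affinely independent and the affine function $\ell$ with $\ell(\ba_i)=h_i$ on $I$ satisfies $\ell(\ba_j)<h_j$ for all $j\notin I$. We use the following standard facts.

\begin{itemize}
\item[(P1)] For almost all heights, the cells are the lower facets of the convex hull of the points $(\ba_j,h_j)$, and they triangulate the convex hull of the $\ba_j$. On each face, this \emph{regular triangulation} restricts to the regular triangulation of the points in that face, with the same heights \citep[Chapter~2]{deloera}. This holds in any dimension.

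\item[(P2)] An $m$-polytope with at most $n$ vertices has at most $\phi(n,m)$ facets, and dually with vertices and facets exchanged \citep{mcmullen}. A simplicial $(m-1)$-sphere with at most $n$ vertices also has at most $\phi(n,m)$ facets \citep{stanley}. The cyclic polytope is simplicial and attains the bound.

\item[(P3)] A simplicial $2m$-polytope has at most twice as many facets as it has faces with $m$ vertices. Indeed, its $h$-vector $(\eta_0,\dots,\eta_{2m})$ is non-negative and symmetric, and the two counts are $\sum_{i\le2m}\eta_i$ and $\sum_{i\le m}\binom{2m-i}{m-i}\eta_i$ \citep[Section~8.3]{ziegler}.

\item[(P4)] For fixed $d$ and $m$, a set of $n$ points in general position in $\R^d$ has $O(n^{\lfloor d/2\rfloor})$ subsets of size $m$ that can be strictly separated from the remaining points by a hyperplane \citep{clarkson}.
\end{itemize}

\begin{lemma}\label{lem:cells}
Let $E_1,\dots,E_n$ be independent standard exponential variables, and let $N$ be the number of cells for the heights $h_j=\log E_j$. Then
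\[
\vol(\cE(\A))\le\mathbb E N .
\]
\end{lemma}

\begin{proof}
Let $\hat\A=[\one\ \A]$. For $|I|=K$, let $\hat\A_I$ be the submatrix with rows in $I$, and write $\lambda^I=\prod_{i\in I}\lambda_i$ and $\be_I=\bigwedge_{i\in I}\be_i$. The vector $\partial_k\blam$ differs from the $k$th column of $\operatorname{diag}(\blam)\A$ by a multiple of $\blam$. Hence
\[
\blam\wedge\partial_1\blam\wedge\dots\wedge\partial_d\blam=\sum_{|I|=K}\lambda^I\det(\hat\A_I)\,\be_I .
\]
Take the interior product of both sides with $\one$. Since $\one\cdot\blam=1$ and $\one\cdot\partial_k\blam=0$, the left side becomes $\partial_1\blam\wedge\dots\wedge\partial_d\blam$. Each $\be_I$ becomes a signed sum of $K$ orthonormal $d$-vectors, of norm $\sqrt K$. By \eqref{eq:area} and the triangle inequality,
\begin{equation}\label{eq:sum}
\vol(\cE(\A))\le\sum_{|I|=K}d!\,|\det\hat\A_I|\int_{\R^d}\lambda^I\,d\bth .
\end{equation}

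We claim that the term indexed by $I$ is the probability that $I$ is a cell. Both vanish if $\det\hat\A_I=0$. Otherwise, put $x_j=\exp(\beta+\ba_j\cdot\bth)$. The map $(\beta,\bth)\mapsto(x_i)_{i\in I}$ is a diffeomorphism onto $\R_{>0}^I$, with Jacobian $|\det\hat\A_I|\prod_{i\in I}x_i$. Given that $E_i=x_i$ on $I$, the set $I$ is a cell exactly when $E_j>x_j$ for all $j\notin I$. Therefore
\[
\Pr(I\text{ is a cell})=|\det\hat\A_I|\iint\Big(\prod_{i\in I}x_i\Big)\exp\Big(-\sum_{j=1}^nx_j\Big)\,d\beta\,d\bth .
\]
For fixed $\bth$, substitute $s=\sum_jx_j$, so that $x_j=s\lambda_j$ and $d\beta=ds/s$. The inner integral equals $\lambda^I\int_0^\infty s^de^{-s}\,ds=d!\,\lambda^I$. This proves the claim, and summing over $I$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:max}}\label{app:max}

\emph{Upper bound.} Let $P$ be the convex hull of the rows of $\F$. Each $S\in\mathcal S(\F)$ indexes the rows in a face of $P$ of some dimension $d_S\le d$. After choosing affine coordinates on that face, we see that the piece $\sigma_S(\cone(\F))$ lies in an exponential family of dimension $d_S$. Pieces with $d_S<d$ have zero volume.

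Assign heights $\log E_j$ to all $p$ rows. By Theorem~\ref{thm:limit} and Lemma~\ref{lem:cells},
\[
\vol(\Lz(\F))\le\mathbb E\sum_{S\in\mathcal S(\F):\,d_S=d}N_S,
\]
where $N_S$ counts the cells of the regular triangulation of the rows in $S$. It suffices to show that the sum is almost surely at most $\phi(p,K)-1$. The sum is empty if $\dim P<d$.

If $\dim P=d$, only $S=[p]$ can contribute. For $p=K$ there is one cell, and $\phi(K,K)-1=1$. For $p>K$, the lifted points almost surely span a $K$-polytope. It has at most $\phi(p,K)$ facets by (P2), and at least one of them is not a lower facet.

If $\dim P=K$, the contributing sets index the facets of $P$ with non-negative outer normals. By (P1), the triangulations of all facets of $P$ fit together into a simplicial $d$-sphere with at most $p$ vertices. By (P2), it has at most $\phi(p,K)$ cells. Since $P$ is bounded, some facet has an outer normal that is not non-negative. At least one cell is therefore left out of the sum.

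\medskip\noindent
\emph{Attainment.} For $p=K$, take the identity matrix. For $p>K$, start from a cyclic $K$-polytope with $p$ vertices. Place the origin at a point that violates one facet inequality and strictly satisfies all the others. Choose coordinates so that the polytope lies in $\{y_K>0\}$. The other $\phi(p,K)-1$ facet inequalities have the form $\ba\cdot\by\le1$. The projective map
\[
\by\mapsto\bz=(y_1/y_K,\dots,y_d/y_K,-1/y_K)
\]
preserves the face lattice and turns these inequalities into $\sum_{k\le d}a_kz_k+z_K\le-a_K$. Replacing the last coordinate by $z_K-R\sum_{k\le d}z_k$ changes their normals to $(a_1+R,\dots,a_d+R,1)$. These are all strictly positive when $R$ is large. Translate the resulting polytope into the positive orthant, and use its vertices as the rows of $\F$.

Let $S$ index one of these facets, with normal $\bw>0$. Any $\bu\in\R^K$ can be made non-negative by adding a multiple of $\bw$, and this leaves $\sigma_S(\F\bu)$ unchanged. The $K$ rows in $S$ are affinely independent, so $\sigma_S(\cone(\F))$ is the whole open face of $\Delta^{p-1}$ with support $S$. Thus $\Lz(\F)$ contains $\phi(p,K)-1$ disjoint sets of volume $1$. \qed

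\subsection{Proof of Theorem \ref{thm:intercept}}\label{app:intercept}

If $\F$ has an intercept, its rows lie in a hyperplane. As in Appendix~\ref{app:max}, it follows that $\Lz(\F)$ agrees with $\sigma(\cone(\F))$ up to a set of zero volume. The latter set either has zero volume or lies in $\cE(\A)$ for some affinely spanning $\A\in\R^{p\times d}$.

We begin with curves. The construction in the second half of the next proof is the staircase of \citet{weine}.

\begin{lemma}\label{lem:stair}
The supremum over $\bff\in\R^n$ of the length of the curve $\sigma(t\bff)$, $t\ge0$, is $\psi(n)$.
\end{lemma}

\begin{proof}
Order the entries so that $f_1\ge\dots\ge f_n$. Write $\blam=\sigma(t\bff)$ and $\bb_k=(\be_1+\dots+\be_k)/k$. Summation by parts gives
\[
\blam=\bb_n+\sum_{k=1}^{n-1}W_k(t)\,(\bb_k-\bb_{k+1}),\qquad W_k(t)=\sum_{i\le k}(\lambda_i-\lambda_{k+1}).
\]
We can write $W_k=U_k/(U_k+R_k)$, where
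\[
U_k=\sum_{i\le k}\big(e^{t(f_i-f_{k+1})}-1\big),\qquad R_k=k+\sum_{j>k}e^{t(f_j-f_{k+1})}.
\]
Here $U_k\ge0$ is non-decreasing in $t$, and $R_k>0$ is non-increasing. So $W_k$ is monotone, with values in $[0,1]$. The length is therefore at most $\sum_k\|\bb_k-\bb_{k+1}\|=\psi(n)$.

For the reverse inequality, take $f_k-f_{k+1}=M^k$ and let $M\to\infty$. At $t=M^{1/2-k}$, with $k<n$, the first $k-1$ gaps of $t\bff$ tend to $0$ and the $k$th tends to infinity. Hence $\sigma(t\bff)\to\bb_k$. Starting from $\sigma(\mathbf 0)=\bb_n$, we obtain inscribed polygons whose lengths tend to $\psi(n)$.
\end{proof}

\noindent\emph{Proof of (b).} With a constant column and a second column $\bff$, we have $\sigma(\cone(\F))=\{\sigma(t\bff):t\ge0\}$. Adding a constant to $\bff$ does not change this curve, so Lemma~\ref{lem:stair} gives the first claim. With a general intercept, the curve lies in some set $\{\sigma(t\bff):t\in\R\}$, of length at most $2\psi(p)$. Each such full curve occurs: rescale $\bff$ affinely to have entries in $(0,1)$, and take $\F=[\bff,\ \one-\bff]$.

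Fix $1\le n<p$. Let the gap $f_k-f_{k+1}$ be $M^k$ for $k<n$, $M^p$ for $k=n$, and $M^{p-k}$ for $k>n$. Let $\bb'_k$ be the uniform vector on the last $k$ coordinates. As in the lemma, $\sigma(M^{1/2-k}\bff)\to\bb_k$ for $k\le n$, and $\sigma(-M^{1/2-k}\bff)\to\bb_k'$ for $k\le p-n$. The limiting polygon $\bb_1,\dots,\bb_n,\bb'_{p-n},\dots,\bb'_1$ has the length shown in \eqref{eq:twosided}.

Taking $n=\lfloor p/2\rfloor$ gives $2\log p+O(1)$. For $p\ge3$, taking $n=1$ gives more than $1/\sqrt2+1>\sqrt2$. For $p=2$, the whole simplex has length $\sqrt2$. This proves (b), and also (a) for $K=2$.

\medskip\noindent
\emph{Upper bounds in (a).} For odd $K$, apply Theorem~\ref{thm:max}. Now let $K=2m$. We may assume $p>K$, and we must bound $\vol(\cE(\A))$. By \eqref{eq:area} and Fatou's lemma, this volume is lower semicontinuous in $\A$, so we may assume that the rows are in general position. We count cells by a random-order argument in the style of \citet{clarkson}. A similar logarithm appears in odd dimensions in \citet{kaplan}.

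The convex hull of the points $(\ba_j,h_j)$ of Lemma~\ref{lem:cells} is almost surely a simplicial $2m$-polytope with no vertical facets. By that lemma and (P3), it suffices to bound the expected number of its faces with $m$ vertices.

Let $J$ index such a face, contained in a lower facet that lies on the graph of the affine function $\ell$. Put $B=\{j:h_j<\min_{i\in J}h_i\}$. For $j\in B$,
\[
\ell(\ba_j)\le h_j<\min_{i\in J}\ell(\ba_i),
\]
so a hyperplane strictly separates the points in $J$ from those in $B$.

Applying (P4) to each set of $r+m$ points shows that the number of separated pairs $(B,J)$ with $|B|=r$ and $|J|=m$ is $\lesssim\binom p{r+m}(r+1)^{m-1}$. The heights put the indices in uniformly random order. For a given pair, the probability that $B$ is exactly the set of indices preceding all of $J$ is $\binom pr^{-1}m/(p-r)$. Hence the expected number of these faces is, up to a constant, at most
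\[
\sum_{r=0}^{p-m}\frac{\binom p{r+m}}{(p-r)\binom pr}\,(r+1)^{m-1}\le\sum_{r=0}^{p-m}\frac{p^{m-1}}{r+1}\lesssim p^{m-1}\log p .
\]
Faces of upper facets are counted in the same way, with the order reversed.

\medskip\noindent
\emph{Lower bounds in (a).} It suffices to find $\A\in\R^{p\times d}$ for which $\cE(\A)$ has the stated order of volume. Indeed, one of the $2^d$ orthants carries at least a fraction $2^{-d}$ of the integral \eqref{eq:area}. After changing signs of columns, this is the non-negative orthant. After adding constants to the columns, $\A$ is positive, and $\F=[\one\ \A]$ is the required matrix. We may also assume $p\ge2K$, because every affinely spanning $\A$ gives positive volume.

Suppose that $K$ is odd. Take the rows of $\A$ to be the vertices of a cyclic $d$-polytope. Let $J$ index a facet, so that $|J|=d$, and let $\bx\in\R^J_{>0}$ have sum less than $1$. By affine independence, there is a $\bth$ for which $(\lambda_j)_{j\in J}$ is proportional to $\bx$. Moving $\bth$ along the normal of the facet preserves these ratios, while the total mass on $J$ ranges over $(0,1)$. So some point of $\cE(\A)$ has coordinates $\bx$ on $J$.

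It follows that $X_J=\{\blam\in\cE(\A):\lambda_j>1/K\text{ for all }j\in J\}$ projects onto the simplex $\{\bx\in\R^J:x_j>1/K,\ \sum_jx_j<1\}$. Thus $\Hd(X_J)\ge K^{-d}/d!$. The sets $X_J$ are disjoint, since a probability vector cannot have $K$ entries above $1/K$. We conclude that $\vol(\cE(\A))\gtrsim\phi(p,d)\asymp p^{(K-1)/2}$.

Now suppose that $K\ge4$ is even, and let $n=\lfloor p/2\rfloor$. By Lemma~\ref{lem:stair}, we can choose $\bff\in\R^n$ and $0<t_0<t_1$ such that $\sigma(t\bff)$ has length at least $\psi(n)/2$ on $[t_0,t_1]$. Let $\bq_{n+1},\dots,\bq_p$ be the vertices of a cyclic $(d-1)$-polytope with the origin in its interior. For large $R$, define rows in $\R\times\R^{d-1}$ by
\[
\ba_i=(R+f_i,\mathbf 0)\quad(i\le n),\qquad\ba_j=(0,\bq_j)\quad(j>n).
\]

Let $J$ index a facet of this polytope. The vectors $\bq_j$, $j\in J$, form a basis of $\R^{d-1}$. The vector $\bv_J$ with $\bv_J\cdot\bq_j=1$ on $J$ satisfies $\bv_J\cdot\bq_j<1$ at every other vertex. Let $t\in[t_0,t_1]$ and $\bx\in[1/(2K),1/K]^J$, and write $x_0=1-\sum_{j\in J}x_j\ge2/K$. Define $\bth=(t,\bz)$ by
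\[
e^{\bz\cdot\bq_j}=\frac{x_j}{x_0}\sum_{i\le n}e^{t(R+f_i)}\qquad(j\in J).
\]
Then $\bz=tR\,\bv_J+\boldsymbol\zeta_J(t,\bx)$, where $\boldsymbol\zeta_J$ is smooth and does not depend on $R$. The map $(t,\bx)\mapsto\bth$ is injective. For large $R$, its images for different facets are disjoint, because $\bz/(tR)\to\bv_J$ uniformly.

Relative to $e^{tR}$, the weights of the vertices outside $J$ decay exponentially in $R$, as do their first derivatives in $(t,\bx)$. Hence, uniformly with first derivatives,
\[
\sigma(\A\bth)\longrightarrow\big(x_0\,\sigma(t\bff),\ \bx,\ \mathbf 0\big)\qquad(R\to\infty),
\]
where the three groups of coordinates are $[n]$, $J$ and the rest. Keeping only the minors on $J\cup\{i\}$, $i\le n$, shows that the Jacobian of the limit map is at least $x_0\|\partial_t\sigma(t\bff)\|$. For large $R$, each facet therefore contributes volume $\gtrsim\psi(n)$, and
\[
\vol(\cE(\A))\gtrsim\phi(p-n,K-2)\,\psi(n)\asymp p^{K/2-1}\log p .
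\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}

Write $T=\log(1+1/c)$, so that $\tau=(1+c)T\le1+T$. Define
\[
\lambda_j(\bl)=c(e^{\bff_j\cdot\bl}-1),\qquad\Phi(\bl)=\sum_j\lambda_j(\bl),\qquad\cM=\{\bl\ge0:\Phi(\bl)=1\}.
\]
Then $\cM$ is a compact part of a smooth hypersurface, and $\Lambda_c(\F)=\blam(\cM)$. If $\F$ has rank less than $K$, its kernel is tangent to this hypersurface, so the Jacobian of $\blam$ on $\cM$ vanishes and the volume is zero. For the upper bounds we may therefore assume that $\F$ has rank $K$. The Hessian
\[
\mathbf H=\nabla^2\Phi=\sum_j(\lambda_j+c)\,\bff_j\bff_j^\top
\]
is then positive definite everywhere.

\medskip\noindent
\emph{Upper bound in terms of $c$.} Rescale the columns of $\F$ so that $\Phi(\be_k)=1$ for each coordinate vector $\be_k$ of $\R^K$. This leaves $\Lambda_c(\F)$ unchanged, and monotonicity gives $\cM\subseteq[0,1]^K$. For $x\in[0,1]$, concavity and convexity give, respectively,
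\[
\log(1+x/c)\ge Tx,\qquad(x+c)\log(1+x/c)\le\tau x .
\]
Let $\bl\in\cM$. By the first inequality,
\[
\partial_k\Phi(\bl)\ge c\sum_jf_{jk}=c\sum_j\log\big(1+\lambda_j(\be_k)/c\big)\ge cT .
\]
Convexity of $\Phi$ gives $\nabla\Phi(\bl)\cdot(\be_k-\bl)\le0$. So, by the second inequality,
\[
\partial_k\Phi(\bl)\le\bl\cdot\nabla\Phi(\bl)=\sum_j(\lambda_j+c)\log(1+\lambda_j/c)\le\tau .
\]
Thus $\nabla\Phi/T\in[c,1+c]^K$ on $\cM$. In particular $\|\nabla\Phi\|\le\sqrt K\tau$, and the unit normal to $\cM$ lies within distance $2/(1+c)$ of $\one/\sqrt K$.

Let $\kappa$ be the Gauss curvature of $\cM$. The Gauss map is injective by strict convexity, so $\int_{\cM}\kappa\lesssim(1+c)^{-d}$. Also $\Hd(\cM)\le2K$, because $\cM$ lies on the boundary of a convex subset of the unit cube.

The metric induced by $\blam$ is $\sum_j(\lambda_j+c)^2\bff_j\bff_j^\top\preceq(1+c)\mathbf H$. On tangent vectors, $\mathbf H$ is $\|\nabla\Phi\|$ times the second fundamental form. The Jacobian of $\blam$ on $\cM$ is therefore at most $\{(1+c)\sqrt K\tau\}^{d/2}\sqrt\kappa$. By the Cauchy--Schwarz inequality,
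\[
\Hd(\Lambda_c(\F))\lesssim\{(1+c)\tau\}^{d/2}\Big(\Hd(\cM)\int_{\cM}\kappa\Big)^{1/2}\lesssim\tau^{d/2}.
\]

\medskip\noindent
\emph{Upper bound in terms of $p$.} For $J\subseteq[p]$ with $|J|=d$, let $Y_J\subset\R^J$ be the coordinate projection of $\Lambda_c(\F)$. By Cauchy--Binet, the Jacobian of $\blam$ on $\cM$ is at most the sum of the Jacobians of the maps $\blam_J=(\lambda_j)_{j\in J}$. If the rows in $J$ are linearly dependent, the corresponding term vanishes. Otherwise the fibers of $\blam_J$ are lines, and each meets $\cM$ at most twice by strict convexity. Hence
\begin{equation}\label{eq:proj}
\Hd(\Lambda_c(\F))\le2\sum_{|J|=d}\Hd(Y_J).
\end{equation}

With independent standard exponentials $E_j$, form the random polytope
\[
Q=\{\bl\ge0:\lambda_j(\bl)\le E_j\ \text{for all }j\}=\{\bl\ge0:\bff_j\cdot\bl\le\log(1+E_j/c)\ \text{for all }j\}.
\]
Call $J$ \emph{active} if the constraints indexed by $J$ are all tight at some point of $Q$. Given $\by\in Y_J$, choose $\bl\in\cM$ with $\blam_J(\bl)=\by$. Conditional on $(E_j)_{j\in J}=\by$, this point lies in $Q$ with probability $\exp(-1+\sum_{j\in J}y_j)$. Integrating against the density $\exp(-\sum_{j\in J}y_j)$ gives
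\[
\Pr(J\text{ is active})\ge e^{-1}\Hd(Y_J).
\]

The constraints of an active set are all tight at some vertex of $Q$. Almost surely each vertex has exactly $K$ tight constraints, since $K+1$ of them would force a non-trivial linear relation among the independent continuous variables $\log(1+E_j/c)$. By (P2), there are at most $K\phi(p+K,K)$ active sets. With \eqref{eq:proj}, this gives
\[
\Hd(\Lambda_c(\F))\le2eK\,\phi(p+K,K)\lesssim p^{\lfloor K/2\rfloor}.
\]

\medskip\noindent
\emph{Lower bounds.} Call a set $S$ of $K$ indices a \emph{block} if the rows in $S$ are linearly independent and, for every $\by\in[1/(2K),1]^S$, the solution $\bl$ of $\blam_S(\bl)=\by$ satisfies
\[
\bl\ge0\qquad\text{and}\qquad\sum_{j\notin S}\lambda_j(\bl)<\frac1{2K}.
\]
We claim that
\begin{equation}\label{eq:blocks}
\Hd(\Lambda_c(\F))\ge(2K)^{-d}\cdot\#\{\text{blocks}\}.
\end{equation}
Given a block, fix $d$ entries of $\by$ in $[1/(2K),1/K]$. Then $\Phi(\bl)<1$ when the last entry is $1/(2K)$, and $\Phi(\bl)>1$ when it is $1$. Some intermediate value gives a point of $\Lambda_c(\F)$. The points obtained in this way project onto a cube of volume $(2K)^{-d}$. At each of them, $S$ is exactly the set of coordinates that are at least $1/(2K)$. Different blocks thus give disjoint sets, which proves \eqref{eq:blocks}.

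First consider the matrix constructed in Appendix~\ref{app:max}, and one of its $\phi(p,K)-1$ sets $S$ with a strictly positive normal $\bw$. Scale $\bw$ so that $\bff_j\cdot\bw=1$ on $S$; then $\bff_j\cdot\bw<1$ off $S$. The rows in $S$ are affinely independent in a hyperplane that misses the origin, so they are linearly independent. As $c\to0^+$, the solution of $\blam_S(\bl)=\by$ is $T\bw+O(1)$, uniformly in $\by$. It is eventually positive, and the rates outside $S$ tend to zero. All these sets are therefore blocks for small $c$, which proves the last sentence of the theorem.

It remains to prove $V(p,K,c)\gtrsim\min\{p,\tau^{d/2}\}$. We use a packing of the sphere, as in the approximation of convex bodies by polytopes \citep{dudley}. Let $\Gamma\ge1$ be a sufficiently large constant depending on $K$. If $T<K\Gamma$, then $\tau\lesssim1$, and the identity matrix padded with zero rows gives volume $1$. So assume $T\ge K\Gamma$, which implies $c\le1$, and put $\delta=\sqrt{\Gamma/T}\le1/\sqrt K$.

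Choose unit vectors $\bu_1,\dots,\bu_n\in\R^K$ at pairwise distance at least $\delta$, with all coordinates at least $1/(2\sqrt K)$. We can do this with $Kn\le p$ and $n\gtrsim\min\{p,\delta^{-d}\}\asymp\min\{p,\tau^{d/2}\}$. For each $i$, let $\bv_{i1},\dots,\bv_{iK}$ be the unit vertices of a regular simplex centered at the origin in $\bu_i^\perp$. Use the positive vectors
\[
\mathbf r_{ik}=\bu_i+\tfrac\delta4\bv_{ik}
\]
as rows of $\F$, and pad with zero rows. By \eqref{eq:blocks}, it suffices to show that the $K$ rows belonging to each $i$ form a block. They are clearly linearly independent.

Prescribe rates $\by\in[1/(2K),1]^K$ on these rows, and write the solution as $\bl=s\bu_i+\bz$ with $\bz\perp\bu_i$. With $a=\log(2K)$, we have
\[
s+\tfrac\delta4\,\bv_{ik}\cdot\bz=\log(1+y_k/c)\in[T-a,T].
\]
Averaging over $k$ gives $s\in[T-a,T]$, and so $|\bv_{ik}\cdot\bz|\le4a/\delta$. Since $\sum_k(\bv_{ik}\cdot\bz)^2=(K/d)\|\bz\|^2$, we get
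\[
\|\bz\|\le C/\delta\le CT/\Gamma,\qquad C=4a\sqrt d .
\]
Each coordinate of $\bl$ is thus at least $(T-a)/(2\sqrt K)-CT/\Gamma$, which is positive for large $\Gamma$.

For $j\ne i$, write $\|\bu_i-\bu_j\|=\rho\delta$, where $\rho\ge1$. Then
\begin{align*}
\bu_i\cdot\mathbf r_{jk}&=1-\tfrac12\rho^2\delta^2+\tfrac\delta4(\bu_i-\bu_j)\cdot\bv_{jk}\le1-\tfrac14\rho^2\delta^2,\\
\bz\cdot\mathbf r_{jk}&=\bz\cdot(\mathbf r_{jk}-\bu_i)\le2C\rho .
\end{align*}
For $\Gamma\ge16C$, these give $\mathbf r_{jk}\cdot\bl\le T-\Gamma\rho^2/8$. Since $ce^T=1+c\le2$, the corresponding rate is at most $2e^{-\Gamma\rho^2/8}$. By comparing volumes of balls, at most $(2m+3)^K$ indices $j$ have $m\le\rho<m+1$. The total rate on the other rows is therefore at most
\[
2K\sum_{m\ge1}(2m+3)^Ke^{-\Gamma m^2/8},
\]
which is less than $1/(2K)$ for large $\Gamma$. Each of the $n$ groups of rows is a block, as required. \qed

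\end{document}
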